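# The Price of Norm Independence in Combining Feature Selection and Feature Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading principal components of a matrix are optimal in all unitarily invariant norms at once. This property is lost when some features must be columns of the data. He et al. (2019) compute the optimal combination of $k$ selected and $r_2$ extracted features in any one such norm. We determine how many columns a single representation needs, in the worst case, to be within a factor $\alpha$ of that optimum in all these norms. With $s<k$ additional extracted features, and for each fixed $\alpha>1$, the number is

$$k\,\frac{\log\big(k/(s+1)\big)}{\log\rho(\alpha)}\pm O_\alpha(k),\qquad \rho(\alpha)=(\alpha+1)\left(\sqrt\alpha+\sqrt{\alpha-1}\right)^2 .$$

For $\alpha=1+\epsilon$, as $\epsilon\to0$ and $k/(s+1)\to\infty$, it is $(1+o(1))\,k\log_2\frac{k}{(s+1)\epsilon}$. The upper bound does not depend on the size of the matrix. It is attained by merging the outputs of an exact solver, which may take exponential time. The lower bound is unconditional and holds even for columns of equal length.

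## 1 Introduction

A low rank representation is often computed before one knows how its error will be measured. For feature extraction this causes no difficulty, since the truncated singular value decomposition (SVD) is optimal in every unitarily invariant norm (Mirsky 1960). We study how much of this property survives when features are selected from the data.

Let $X$ be a real $m\times n$ matrix and let $\Theta$ be a unitarily invariant norm. We write $S\subset X$ if $S$ consists of columns of $X$, and $|S|$ for their number. He et al. (2019) define the optimal Hybrid Low Rank (**HLR**) error as

$$E^\Theta_{\rm HLR}(X,k,r_2)=\min_{S,A_1,V,A_2}\Theta(X-SA_1-VA_2),\qquad S\subset X,\ |S|=k,\ |V|=r_2. \tag{1}$$

We write $k$ for their $r_1$. The case $r_2=0$ is the Column Subset Selection Problem. Their search algorithm solves (1) for any given $\Theta$, but its output depends on $\Theta$. We ask what it costs to remove this dependence.

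### 1.1 Previous work and the current state of the art

**Optimality in all norms.** When the selected columns are prescribed, the best completion by extracted features does not depend on the norm (Golub, Hoffman, and Stewart 1987). Noferini and Poloni (2026) survey nearness problems that have such "unitarily universal" solutions. The dependence on the norm in (1) therefore comes entirely from the choice of $S$.

**Feature selection.** Most guarantees compare a selection with the SVD. For the Frobenius norm the trade-off between columns and accuracy is known up to lower order terms (Deshpande et al. 2006; Guruswami and Sinop 2012). Osinsky (2023) gives one selection with simultaneous Frobenius and spectral guarantees. However, in the spectral norm the worst-case ratio to the SVD grows with $n$ for any fixed number of columns (Boutsidis, Drineas, and Magdon-Ismail 2014). Comparison with the SVD thus cannot give a dimension-free guarantee in all norms.

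**Simultaneous approximation.** Clustering under all symmetric vector norms at once was studied by Kumar and Kleinberg (2006), Goel and Meyerson (2006), and Gupta, Moondra, and Singh (2023). A standard method takes the union of solutions that minimize the sum of the $j$ largest errors, for geometrically spaced $j$. Applied to (1), it gives the factor $1+\epsilon$ with $O(k\epsilon^{-1}\log\min(m,n))$ columns. We are not aware of a better published bound for (1), or of a published lower bound.

### 1.2 Our results

Fix integers $k\ge1$, $r_2\ge0$ and $0\le s<k$. We call a representation $CA_1+VA_2$, with $C\subset X$ and $|V|=r_2+s$, **$\alpha$-universal** if

$$\Theta(X-CA_1-VA_2)\le\alpha\,E^\Theta_{\rm HLR}(X,k,r_2)\quad\text{for every unitarily invariant norm }\Theta .$$

Let $c(\alpha)$ be the least number such that every $X$ with at least $k$ columns has an $\alpha$-universal representation with $|C|\le c(\alpha)$. We exclude $s\ge k$ because the SVD alone is then 1-universal. Throughout,

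$$\kappa=\frac{k}{s+1},\qquad \rho=\rho(\alpha)=(\alpha+1)\left(\sqrt\alpha+\sqrt{\alpha-1}\right)^2 .$$

Note that $2\le\rho$ and $\alpha^2\le\rho\le8\alpha^2$. For example, $\rho(1.1)\approx3.91$ and $\rho(2)\approx17.49$.

**The main contributions.**

- An algorithm that merges optimal HLR solutions into an $\alpha$-universal representation with at most $tk$ columns, provided that $\alpha(\alpha-1)\rho^{t-1}\ge\kappa$.
- Matrices for which $tk$ columns do not suffice when $8\rho^t\le\kappa$. Hence $c(\alpha)=k\log_\rho\kappa\pm O_\alpha(k)$ for every fixed $\alpha>1$.
- The dependence on the accuracy: $c(1+\epsilon)=(1+o(1))\,k\log_2(\kappa/\epsilon)$ as $\kappa\to\infty$ and $\epsilon\to0$. Also, $c(1)=\infty$.

In particular, without additional features the worst-case loss is of order $\sqrt k$. A constant loss with $s=0$ requires order $k\log k$ columns. A constant loss with $O(k)$ columns requires $s+1=\Omega(k)$. None of these bounds depends on $r_2$.

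## 2 Universal hybrid representations

Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values of $M$, padded with zeros. The Ky Fan $j$-norm of $M$ is $\sigma_1(M)+\dots+\sigma_j(M)$. We use four standard facts (Bhatia 1997).

- **F1.** If $\|P\|_2\le1$ then $\sigma_i(PM)\le\sigma_i(M)$.
- **F2.** If $\operatorname{rank}B\le q$ then $\sigma_{i+q}(M)\le\sigma_i(M-B)$.
- **F3.** $|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_2$.
- **F4.** If every Ky Fan norm of $M$ is at most that of $M'$, then $\Theta(M)\le\Theta(M')$ for every unitarily invariant $\Theta$.

For $C\subset X$ let $P_C^\perp$ be the orthogonal projection on the complement of the span of $C$. Define

$$e_i(C)=\sigma_{r_2+i}(P_C^\perp X),\qquad K_C(j)=\sum_{i=1}^je_i(C),\qquad F(j)=\min_{|S|=k}K_S(j).$$

Let $S_j$ be a subset that attains $F(j)$.

**Proposition 1:** $F(j)$ is the optimal HLR error in the Ky Fan $j$-norm. A subset $C$ can be completed to an $\alpha$-universal representation if and only if

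$$\sum_{i=s+1}^{s+j}e_i(C)\le\alpha F(j)\qquad\text{for }1\le j\le\min(m,n). \tag{2}$$

**Proof:** Let $|V|=q$. Multiplying $X-CA_1-VA_2$ by $P_C^\perp$ gives $P_C^\perp X$ minus a matrix of rank at most $q$. By F1 and F2,

$$\sigma_i(X-CA_1-VA_2)\ge\sigma_{q+i}(P_C^\perp X).$$

Equality holds for all $i$ when $A_1=C^+X$ and $VA_2$ is the truncated SVD of $P_C^\perp X$. By F4 this completion is optimal in every unitarily invariant norm.

Taking $q=r_2$ proves the first claim. Taking $q=r_2+s$ shows that (2) is necessary. If (2) holds, then for every $k$-subset $S$ each Ky Fan norm of our error is at most $\alpha$ times that of the error of $S$. Now apply F4. ■

### 2.1 The optimal selection depends on the norm

Take $k=1$, $r_2=0$ and

$$X=\begin{pmatrix}8&8&0\\6&-6&0\\0&0&11\end{pmatrix}.$$

Selecting Column 1 or Column 2 leaves the singular values $11$ and $9.6$. Selecting Column 3 leaves $8\sqrt2\approx11.31$ and $6\sqrt2\approx8.49$. The spectral norm prefers the first choice. The nuclear norm prefers the second, with error $19.8$ against $20.6$.

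## 3 Universal HLR by merging optimal solutions

Fix $\alpha>1$ and let $d=s+\min(m,n)$. The algorithm in Figure 1 starts from the *candidates* $S_{s+1},\dots,S_d$. Each can be computed by the Optimal HLR algorithm of He et al. (2019).

The forward pass cuts the indices $s+1,\dots,d$ into intervals, each served by one candidate. Round $\ell$ tolerates an additive error $\Delta_{\ell-1}$, and this tolerance at least doubles in each round. We call a subset $C$ **$\ell$-good at $j$** if

$$K_C(j)\le\alpha F(j)+\Delta_{\ell-1}.$$

The backward pass removes the tolerance. It relies on the fact that an improvement of $K_C$ at one index persists at all larger indices.

```
Input:  alpha, s, and the candidates S_{s+1}, ..., S_d.
Output: a subset C of the columns of X.

Forward pass
1  w_1 = s+1, Delta_0 = 0.
2  for l = 1, 2, ... while w_l <= d do
3      Choose a candidate T_l that is l-good on the longest
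         run of indices w_l, ..., w_{l+1}-1 inside [w_l, d].
4      g_l = (alpha-1) F(w_l) + Delta_{l-1}.
5      Delta_l = Delta_{l-1} + g_l.
6  Let L be the number of rounds, so that w_{L+1} = d+1.

Backward pass
7  C = empty set.
8  for l = L, L-1, ..., 1 do
9      if K_C(z) > alpha F(z) + Delta_l for some w_l <= z < w_{l+1}
10         Add the columns of T_l to C.
11     else if C is not l-good at some z in [w_l, d]
12         For the smallest such z, add the columns of S_z to C.
```

Figure 1: The merging algorithm.

The candidate $S_{w_\ell}$ is $\ell$-good at $w_\ell$. Hence $w_{\ell+1}>w_\ell$, and the forward pass terminates.

## 4 The number of selected features

**Theorem 1:** Let $\alpha>1$, and let $t\ge1$ be an integer with $\alpha(\alpha-1)\rho^{t-1}\ge\kappa$. Then the algorithm returns at most $tk$ columns, and they satisfy (2). In particular, $c(\alpha)\le tk$.

**Theorem 2:**

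**a.** Let $\alpha>1$, and let $t\ge1$ be an integer with $8\rho^t\le\kappa$. Then

$$c(\alpha)>(t+1)k-8(s+1)\rho^t\ge tk .$$

**b.** Let $Q\ge2$ be an integer, $\kappa\ge Q^2$, and $0<\epsilon\le1/(2Q^2)$. With $\lambda=2\left(\frac{Q+1}{Q-1}\right)^3$,

$$c(1+\epsilon)\ge\left(1-\frac1Q\right)k\,\log_\lambda\frac{\kappa}{2Q^4\epsilon}.$$

**c.** $c(1)=\infty$.

Parts a and b hold on matrices with columns of equal length and with dimensions polynomial in $k$, $r_2$ and $1/(\alpha-1)$, where $\alpha=1+\epsilon$ in Part b.

**Theorem 3:** Let $\alpha>1$ and $\tau=\log_\rho\frac{\kappa\alpha}{\alpha-1}$.

**a.** $\log_\rho\kappa-4\le c(\alpha)/k\le\tau+4$.

**b.** As $\kappa\to\infty$, $c(\alpha)/k\ge(1-o(1))\tau-4$, uniformly in $\alpha$. In particular, $c(1+\epsilon)=(1+o(1))\,k\log_2(\kappa/\epsilon)$ when also $\epsilon\to0$.

**c.** For an integer $t\ge1$, the factor $2\kappa^{1/(2t)}$ is always attainable with $tk$ columns. No factor $\alpha$ with $1<\alpha\le\kappa^{1/(2t)}/8$ can be guaranteed with $tk$ columns.

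### 4.1 Proof of the upper bound

**Lemma 1:** Write $p(w)=e_w(S_w)$.

**a.** If $C\subset C'$ then $K_C(j)-K_{C'}(j)$ is nonnegative and nondecreasing in $j$.

**b.** $F$ is nondecreasing and concave, and $K_{S_w}(j)\le F(w)+p(w)(j-w)$ for all $j,w\ge1$.

**c.** If $w\le v\le j$ then $K_{S_v}(j)\le F(j)+k\,p(w)$.

**Proof of Lemma 1:** By F1, $e_i(C')\le e_i(C)$ for every $i$, which gives Part a.

Each $K_S$ has nonnegative, nonincreasing increments. It is therefore nondecreasing and concave, and so is the minimum $F$. The inequality in Part b is the concavity of $K_{S_w}$ at $w$.

For Part c, if $w<v$ then Part b gives

$$p(v)(v-w)\le F(v)-F(w)\le p(w)(v-w).$$

Hence $p(v)\le p(w)$. By F1 and F2,

$$e_{i+k}(S_v)\le\sigma_{r_2+i+k}(X)\le e_i(S_j).$$

Split the sum $K_{S_v}(j)$ into three parts. The first $v$ terms sum to $F(v)\le K_{S_j}(v)$. The next $k$ terms, or as many as exist, sum to at most $k\,p(v)$. The rest sum to at most $\sum_{i=v+1}^{j-k}e_i(S_j)$. The total is at most $K_{S_j}(j)+k\,p(w)$. ■

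**Lemma 2:** The output $C$ has at most $Lk$ columns, and $K_C(j)\le\alpha F(j)$ for $s+1\le j\le d$.

**Proof of Lemma 2:** Each backward step adds at most $k$ columns. We show that before step $\ell$,

$$K_C(j)\le\alpha F(j)+\Delta_\ell\qquad\text{for }w_{\ell+1}\le j\le d. \tag{3}$$

For $\ell=L$ this is vacuous, and the case $\ell=0$ is the lemma. Assume (3). We must show that after step $\ell$ the subset is $\ell$-good on $[w_\ell,d]$.

Suppose Line 10 is executed. The new subset contains $T_\ell$, so it is $\ell$-good on $[w_\ell,w_{\ell+1})$. Thus $K_C(z)$ has dropped by more than $\Delta_\ell-\Delta_{\ell-1}=g_\ell$. By Lemma 1a, $K_C(j)$ has dropped by at least $g_\ell$ for every $j\ge w_{\ell+1}$. Together with (3) this proves the claim.

Otherwise the inequality in (3) already holds on all of $[w_\ell,d]$. If Line 12 is not executed there is nothing to prove. If it is, then $K_C(z)$ drops from above $\alpha F(z)+\Delta_{\ell-1}$ to at most $F(z)$. Since $F(z)\ge F(w_\ell)$, the drop is at least $g_\ell$. By Lemma 1a the new subset is $\ell$-good on $[z,d]$. It is $\ell$-good on $[w_\ell,z)$ by the minimality of $z$. ■

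The next lemma is the source of the constant $\rho$.

**Lemma 3:** Write $p_\ell=p(w_\ell)$. If $w_{\ell+1}\le d$ then:

**a.** $\alpha g_\ell<k\,p_\ell$. In particular, $p_\ell>0$.

**b.** $g_{\ell+1}\,p_\ell\ge\rho\,g_\ell\,p_{\ell+1}$.

**Proof of Lemma 3:** Write $F_\ell=F(w_\ell)$ and $H=\alpha F_\ell+\Delta_{\ell-1}=F_\ell+g_\ell$. By the choice in Line 3, no candidate is $\ell$-good on all of $[w_\ell,w_{\ell+1}]$.

Suppose Part a fails. Then

$$k\,p_\ell\le\alpha g_\ell=(\alpha-1)H+\Delta_{\ell-1}.$$

Let $v$ be the largest index in $[w_\ell,d]$ with $F(v)\le H$. For $w_\ell\le j\le v$,

$$K_{S_v}(j)\le F(v)\le H\le\alpha F(j)+\Delta_{\ell-1}.$$

For $v<j\le d$ we have $F(j)>H$, and Lemma 1c gives

$$K_{S_v}(j)\le F(j)+(\alpha-1)H+\Delta_{\ell-1}\le\alpha F(j)+\Delta_{\ell-1}.$$

So $S_v$ is $\ell$-good on $[w_\ell,d]$, a contradiction.

For Part b let $w$ be either endpoint of $[w_\ell,w_{\ell+1}]$, and consider

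$$j\mapsto F(w)+p(w)(j-w)-\alpha F(j)-\Delta_{\ell-1}.$$

This function is convex, and it is nonpositive at $w$. By Lemma 1b it is positive at a point of the interval where $S_w$ is not $\ell$-good. It is therefore positive at the other endpoint. With $u=w_{\ell+1}-w_\ell$, the two choices of $w$ give

$$p_\ell u>\alpha F_{\ell+1}+\Delta_{\ell-1}-F_\ell,\qquad F_{\ell+1}-H>p_{\ell+1}u .$$

Put $x=F_{\ell+1}-H$ and $y=(\alpha+1)g_\ell$. Substituting $F_{\ell+1}=x+F_\ell+g_\ell$ in these inequalities and in Line 4 gives

$$p_\ell u>y+\alpha x,\qquad x>p_{\ell+1}u\ge0,\qquad g_{\ell+1}=(\alpha-1)x+y .$$

By the Cauchy–Schwarz inequality,

$$g_{\ell+1}p_\ell u\ge\big((\alpha-1)x+y\big)(y+\alpha x)\ge\left(\sqrt{\alpha-1}+\sqrt\alpha\right)^2xy=\rho\,g_\ell x\ge\rho\,g_\ell p_{\ell+1}u .$$

Dividing by $u$ proves Part b. ■

**Proof of Theorem 1:** Suppose $L>t$. Then Lemma 3 applies to $\ell=1,\dots,t$. Since $F(s+1)\ge(s+1)p_1$,

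$$k>\alpha\,\frac{g_t}{p_t}\ge\alpha\rho^{t-1}\frac{g_1}{p_1}\ge\alpha(\alpha-1)(s+1)\rho^{t-1}.$$

This contradicts the assumption, so $|C|\le tk$.

Now let $1\le j\le\min(m,n)$. The values $e_i$ are nonincreasing in $i$, so Lemma 2 gives

$$\sum_{i=s+1}^{s+j}e_i(C)\le\frac{j}{s+j}K_C(s+j)\le\frac{\alpha j}{s+j}K_{S_j}(s+j)\le\alpha K_{S_j}(j)=\alpha F(j).$$

This is (2). ■

### 4.2 Proof of the lower bound

We construct a matrix whose large singular values form a staircase. Each step can be lowered to the next level by selecting $k$ particular columns. For a short step, almost all of these columns are needed before there is any noticeable effect. Each step is then shown to be indispensable for some Ky Fan norm.

Fix levels $1=h_0>h_1>\dots>h_L>0$ and integers $1\le b_\ell\le k$ for $\ell=1,\dots,L$. Block $\ell$ is a list of $b_\ell$ copies of $h_{\ell-1}$. *Lowering* the block replaces them by copies of $h_\ell$.

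Let $A^\ell$ be the concatenation of the blocks with only block $\ell$ lowered. Let $B^\ell$ be their concatenation with all blocks except block $\ell$ lowered. Both lists are nonincreasing, and we pad them with zeros.

**Lemma 4:** For $0<\eta\le1$ there is a matrix $X$ with columns of equal length, and with dimensions polynomial in $k,L,r_2,1/\eta$, such that:

**a.** For each $\ell$, some $k$-subset $S$ has $e_i(S)\le A_i^\ell+\eta$ for all $i$.

**b.** If $|C|<\sum_\ell(k-b_\ell+1)$, then for some $\ell$ we have $e_i(C)\ge B_i^\ell-\eta$ for all $i$.

**Proof of Lemma 4:** A *new* vector means a coordinate vector that has not been used before. Set $\delta=\eta/(4\sqrt k)$ and $N=\lceil(1+kL/\eta)/\delta^2\rceil$.

*Signals.* For each block $\ell$ take $b_\ell$ new vectors $x$, with strength $h_x=h_{\ell-1}$. Take $r_2$ further new vectors, with strength $1$, that belong to no block. We call all these vectors signals.

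*Carrier columns.* For each signal $x$, the matrix $X$ has $N$ columns

$$\frac{h_x}{\sqrt N}\,x+\delta_xz,\qquad\delta_x=\sqrt{\delta^2-h_x^2/N},$$

each with its own new vector $z$. These columns have length $\delta$.

*Key columns.* For block $\ell$ let $\gamma_\ell=h_\ell/h_{\ell-1}$. Define a space $Y_\ell$ with orthonormal basis $y_1,\dots,y_k$ as follows. The first $k-b_\ell$ vectors are new. The remaining ones are

$$\sqrt{1-\gamma_\ell^2}\;x+\gamma_\ell\,x',$$

where $x$ ranges over the signals of the block and each $x'$ is new. The $k$ keys of the block are the vectors

$$\sum_{a\le k-b_\ell}i^a\,y_a+\zeta\sum_{a>k-b_\ell}i^a\,y_a,\qquad i=1,\dots,k,$$

scaled to length $\delta$. The number $\zeta>0$ is chosen below.

The matrix $X$ consists of all the carriers and keys. By the nonsingularity of Vandermonde matrices, the keys of block $\ell$ span $Y_\ell$. For the same reason, any set of at most $k-b_\ell$ of them converges, as $\zeta\to0$, to linearly independent vectors in the span of $y_1,\dots,y_{k-b_\ell}$.

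Write $X=X_0+Z$, where $X_0$ contains only the terms $h_xx/\sqrt N$ of the carriers. Then $X_0=\sum_xh_x\,x\,u_x^T$ with orthonormal vectors $u_x$. The columns of $Z$ have length at most $\delta$ and fall into mutually orthogonal groups of size at most $k$. Hence $\|Z\|_2\le\eta/4$. By F3, replacing $X$ by $X_0$ changes each singular value of a projection of $X$ by at most $\eta/4$.

*Part a.* Let $S$ be the keys of block $\ell$. The vectors $P_S^\perp x$ are mutually orthogonal. Their length is $\gamma_\ell$ for the signals of block $\ell$, and $1$ for the other signals. So the singular values of $P_S^\perp X_0$ are $r_2$ ones followed by $A^\ell$.

*Part b.* Here $|C|<kL$, and for some $\ell$ the subset $C$ contains at most $k-b_\ell$ keys of block $\ell$. Let $W_\zeta$ be spanned by these keys, the carriers in $C$, and the bases of all $Y_a$ with $a\ne\ell$. This space contains the columns of $C$. By F1 it suffices to bound the singular values of $P^\perp_{W_\zeta}X_0$ from below.

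As $\zeta\to0$ this spanning family converges to a linearly independent family, with span $W_0$. The corresponding projections therefore converge. There are finitely many subsets $C$, and $X_0$ does not depend on $\zeta$. So we can fix $\zeta$ such that, for all these $C$, replacing $W_\zeta$ by $W_0$ changes each singular value by at most $\eta/4$.

For a signal $x$ in a block $a\ne\ell$ let $\hat x=\gamma_ax-\sqrt{1-\gamma_a^2}\,x'$. For every other signal let $\hat x=x$. Define

$$q_x=\hat x-\frac{h_x\langle\hat x,x\rangle}{\delta_x\sqrt N}\sum z,$$

where the sum is over the carriers of $x$ that lie in $C$. The vectors $q_x$ have disjoint supports and are orthogonal to $W_0$. Moreover,

$$\|q_x\|^2\le1+\frac{kL}{N\delta^2-1}\le1+\eta .$$

Let $U$ have the columns $q_x/\|q_x\|$. The matrix $U^TP^\perp_{W_0}X_0=U^TX_0$ has orthogonal rows, of lengths

$$h_x\langle\hat x,x\rangle/\|q_x\|\ge h_x\langle\hat x,x\rangle-\eta/2 .$$

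The numbers $h_x\langle\hat x,x\rangle$ are $r_2$ ones and the nonzero entries of $B^\ell$. Apply F1 and add the three losses $\eta/4$, $\eta/4$ and $\eta/2$. ■

**Lemma 5:** Let $\alpha>1$. Suppose the numbers $\mu_1,\dots,\mu_L>\alpha$ and the integers $s<b_1,\dots,b_L\le k$ satisfy

$$(b_{\ell+1}-s)\left(1-\frac{\alpha}{\mu_{\ell+1}}\right)\ge(\alpha+1)(b_\ell+s)(\mu_\ell-1)\qquad\text{for }1\le\ell<L. \tag{4}$$

Then $c(\alpha)\ge\sum_\ell(k-b_\ell+1)$.

**Proof of Lemma 5:** Let $h_0=1$ and $h_\ell=h_{\ell-1}/\mu_\ell$. For $j=b_1+\dots+b_\ell-s$ we have

$$\sum_{i=s+1}^{s+j}B_i^\ell\ge\sum_{a<\ell}b_ah_a+b_\ell h_{\ell-1}-s,\qquad\sum_{i=1}^jA_i^\ell=\sum_{a<\ell}b_ah_{a-1}+(b_\ell-s)h_\ell .$$

Let $D_\ell$ be the first right hand side minus $\alpha$ times the second. Then $D_1=(b_1-s)(1-\alpha/\mu_1)>0$, and

$$\frac{D_{\ell+1}-D_\ell}{h_\ell}=(b_{\ell+1}-s)\left(1-\frac{\alpha}{\mu_{\ell+1}}\right)-(\alpha+1)b_\ell(\mu_\ell-1)-s(\alpha-1).$$

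This is nonnegative by (4), because $\mu_\ell>\alpha$. Hence $D_\ell\ge D_1$ for every $\ell$.

Apply Lemma 4 with

$$\eta=\frac{D_1}{2(\alpha+1)kL}. \tag{5}$$

Let $|C|<\sum_\ell(k-b_\ell+1)$. Take $\ell$ from Lemma 4b, and $j$ as above. Then $1\le j\le\min(m,n)$ and $j\le kL$. The two parts of Lemma 4 give

$$\sum_{i=s+1}^{s+j}e_i(C)-\alpha F(j)\ge D_\ell-(\alpha+1)j\eta>0 .$$

So $C$ violates (2). ■

**Proof of Theorem 2:**

*Part a.* Let $R=\sqrt\alpha+\sqrt{\alpha-1}$ and take every $\mu_\ell$ equal to $\mu=R\sqrt\alpha$. Then

$$\mu-1=R\sqrt{\alpha-1},\qquad1-\alpha/\mu=\sqrt{\alpha-1}/R .$$

So (4) becomes $b_{\ell+1}-s\ge\rho(b_\ell+s)$. Take $L=t+1$, $b_1=s+1$ and $b_{\ell+1}=s+\lceil\rho(b_\ell+s)\rceil$. Since $\rho\ge2$,

$$b_{\ell+1}+3(s+1)\le\rho b_\ell+(\rho+4)(s+1)\le\rho\big(b_\ell+3(s+1)\big).$$

Therefore $b_\ell\le4(s+1)\rho^{\ell-1}$, and $\sum_\ell b_\ell\le8(s+1)\rho^t\le k$. Lemma 5 gives the bound.

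*Part b.* Let $\alpha=1+\epsilon$. Consider the products $b\nu$, where $b$ is an integer and

$$Q(s+1)\le b\le\lfloor k/Q\rfloor,\qquad Q\epsilon\le\nu\le1/Q .$$

The range of $b$ is nonempty because $\kappa\ge Q^2$. The intervals $[bQ\epsilon,\,b/Q]$ overlap for consecutive $b$ because $\epsilon\le1/(2Q^2)$. So the products include every number from $Q^2(s+1)\epsilon$ to $k/(2Q^2)$.

We can thus choose pairs $(b_\ell,\nu_\ell)$ in these ranges with

$$b_\ell\nu_\ell=Q^2(s+1)\epsilon\,\lambda^{\ell-1},\qquad\ell=1,\dots,L,\qquad L=1+\left\lfloor\log_\lambda\frac{\kappa}{2Q^4\epsilon}\right\rfloor .$$

Put $\mu_\ell=1+\nu_\ell>\alpha$. The left hand side of (4) is at least $b_{\ell+1}\nu_{\ell+1}(1-1/Q)^2/(1+1/Q)$. The right hand side is at most $2(1+1/Q)^2\,b_\ell\nu_\ell$. So (4) holds by the choice of $\lambda$, and Lemma 5 gives $c(\alpha)\ge L(1-1/Q)k$.

*Part c.* Given $L$, take $b_\ell=s+1$, $\nu_\ell=\big(12(2s+1)\big)^{\ell-L}$, $\mu_\ell=1+\nu_\ell$ and $\alpha=1+\nu_1/2$. The left hand side of (4) is at least $\nu_{\ell+1}/4$. The right hand side is at most $3(2s+1)\nu_\ell=\nu_{\ell+1}/4$. Hence $c(1)\ge c(\alpha)\ge L(k-s)$ for every $L$.

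*Dimensions.* In Part a we have $\alpha,L\le k$ and $D_1\ge\frac12\sqrt{(\alpha-1)/\alpha}$. In Part b we have $L\le1+\log_2(k/\epsilon)$ and $D_1\ge\epsilon/2$. In both cases the claim follows from (5) and Lemma 4. ■

### 4.3 Combining the bounds

**Proof of Theorem 3:**

*Part a.* For $t=\lceil\tau\rceil+3$ we have $\rho^t\ge8\kappa\alpha/(\alpha-1)$. Since $\rho\le8\alpha^2$, Theorem 1 applies and gives the upper bound.

For the lower bound take $t=\lfloor\log_\rho(\kappa/8)\rfloor$, which exceeds $\log_\rho\kappa-4$. If $t\ge1$, apply Theorem 2a. Otherwise the claimed bound is negative.

*Part b.* Write $\alpha=1+\epsilon$. If $\epsilon\ge1/\ln\kappa$, then $\ln\frac{\alpha}{\alpha-1}\le\ln(1+\ln\kappa)$. So $\log_\rho\kappa=(1-o(1))\tau$, and Part a suffices.

If $\epsilon<1/\ln\kappa$, apply Theorem 2b with $Q=\lfloor\sqrt{(\ln\kappa)/2}\rfloor$. It gives $c(\alpha)/k\ge(1-o(1))\log_2(\kappa/\epsilon)$, while $\tau\le\log_2(2\kappa/\epsilon)$. In both cases the error terms are bounded in terms of $\kappa$ alone. The last claim follows because $\rho\to2$ as $\epsilon\to0$.

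*Part c.* For $\alpha=2\kappa^{1/(2t)}\ge2$ we have $\alpha(\alpha-1)\rho^{t-1}\ge\alpha^{2t}/2\ge\kappa$, so Theorem 1 applies. For $1<\alpha\le\kappa^{1/(2t)}/8$ we have $8\rho^t\le(8\alpha)^{2t}\le\kappa$, so Theorem 2a applies. ■

## 5 Relationship to previous work

The model (1) and its solution for a single norm are due to He et al. (2019). Theorem 2 limits every norm-independent version of their algorithm, regardless of its running time.

Proposition 1 combines the theorem of Golub, Hoffman, and Stewart (1987) with Ky Fan dominance. The reduction from all symmetric norms to sums of largest entries, and the use of a union of optimal solutions, are standard in simultaneous approximation (Goel and Meyerson 2006; see also Golovin et al. 2008). Covering a concave function by a few tangent lines is also a known device (e.g., Magnanti and Stratila 2004).

The standard union contains, for each Ky Fan norm, one solution that is nearly optimal by itself. The merging algorithm does not need this, because it accumulates the improvements made by different solutions. This replaces the factor $1/\epsilon$ by an additive $\log_2(1/\epsilon)$ and leads to the exact base $\rho(\alpha)$. The interlacing argument in Lemma 1c removes the dependence on the size of the matrix.

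The carrier columns in Lemma 4, a common signal plus private noise, follow the lower bound examples of Deshpande et al. (2006) and Boutsidis, Drineas, and Magdon-Ismail (2014). Those examples make all small subsets poor relative to the SVD. Our benchmark is itself a subset, so a good one must exist for each norm. The key columns provide these subsets and prevent them from being used in small pieces.

## 6 Concluding remarks

One representation can compete with the optimal HLR in all unitarily invariant norms, using a number of columns that does not depend on the size of the data. For each fixed factor $\alpha>1$, multiplying $k/(s+1)$ by $\rho(\alpha)$ costs one more group of $k$ columns in the worst case, up to a bounded number of groups overall.

Three questions remain open. First, we have not determined the additive term $O_\alpha(k)$. Second, the lower bound uses Ky Fan norms, so smaller families, such as the spectral and nuclear norms alone, can need fewer columns, and we have not determined their trade-offs. Third, the algorithm starts from exact HLR solutions, and we make no claim about what can be achieved in polynomial time.
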